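\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Sharp rates and loss of smoothness in mean field games]
{Sharp convergence rates and loss of smoothness for increasing stationary mean field games with vanishing potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stationary first-order mean field game (MFG) on $\T^d$ with quadratic Hamiltonian, prescribed mean current $j$, smooth strictly increasing coupling $g$ and potential $\epsilon V$. We show that the linear convergence rate, obtained by Cai, Qi, Tan and Su for $d=1$, holds for all smooth $V$ if and only if $g'(1)>0$ or $j$ is Diophantine. In the remaining cases we find the optimal exponent for the density in $L^1$. Finally, when $d\ge2$, $j$ is Diophantine and $g-g(1)$ has a zero of order exactly three at $1$, we show that there are arbitrarily small smooth potentials for which the classical solution is not $C^\infty$.
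\end{abstract}

\maketitle

{\bf Keywords:} Mean field games, vanishing potential, lower bounds, KAM theory, global irregularity

{\bf Mathematics Subject Classification numbers:} 35Q89, 37J40, 35J70

\section{Introduction}
Mean field games, which go back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}, model the equilibria of a continuum of competing agents.

This paper concerns the stationary first-order system on $\T^d=\R^d/\Z^d$ with prescribed mean current:
\[
\left\{
\begin{array}{l}
\frac12|Du+p|^2+\epsilon V(x)=g(m)+\bar H,\\[3pt]
\dv\big(m(Du+p)\big)=0,\\[3pt]
\int m=1,\qquad \int m(Du+p)=j.
\end{array}
\right. \leqno{(E)_{\epsilon,j}}
\]
The data are $j\in\R^d$, $\epsilon>0$, $V\in C^\infty(\T^d)$ and a strictly increasing $C^\infty$ function $g:(0,\infty)\to\R$. We solve for $(u,m,\bar H,p)$ with $u(0)=0$, and write $v=Du+p$. For $\epsilon=0$ the solution is $(0,1,\bar H_0,j)$, where $\bar H_0=|j|^2/2-g(1)$.

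A solution is \emph{classical} if $u\in C^2$, $m\in C^1$ and $m>0$. There is at most one, because two classical solutions satisfy the Lasry--Lions identity
\[
\int\frac{m_1+m_2}{2}|v_1-v_2|^2+\int\big(g(m_1)-g(m_2)\big)(m_1-m_2)=0.
\]

For $d=1$ this is the current formulation of Gomes, Nurbekyan and Prazeres \cite{GNP18}, and the solution is smooth whenever $j\neq0$. Cai, Qi, Tan and Su \cite[Theorem 1]{CQTS18} obtained for $d=1$ the rate
\begin{equation}\label{rate}
|\bar H_\epsilon-\bar H_0|+\|m_\epsilon-1\|_{L^\infty}+\|u_\epsilon\|_{L^\infty}\le C\epsilon,
\end{equation}
and proposed to extend it to higher dimensions in the spirit of KAM theory.

When $g'>0$ the system is elliptic where $m>0$. Classical solutions in higher dimensions are known in this setting; see Evans \cite{Eva03} for the logarithmic coupling and \cite{GMT20} for the discounted problem. Weak solutions are constructed variationally in \cite{CG15}. However, for $d=1$ and $j\ne0$, neither \eqref{rate} nor the smoothness needs a lower bound on $g'$. Both hold for $g(m)=(m-1)^3$, for example. We determine how much of this survives when $d\ge 2$, where the system becomes degenerate elliptic.

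We call $j$
\begin{itemize}
\item[(i)] \emph{resonant} if $j\cdot k=0$ for some $k\in\Z^d\setminus\{0\}$;
\item[(ii)] \emph{Diophantine} if there are $\gamma>0$ and an integer $\tau\ge1$ such that $|j\cdot k|\ge\gamma|k|^{-\tau}$ for all $k\in\Z^d\setminus\{0\}$;
\item[(iii)] \emph{Liouville} otherwise.
\end{itemize}

\begin{theorem}\label{thm1}
Let $d\ge1$ and let $g$ be smooth and strictly increasing. The following are equivalent.
\begin{itemize}
\item[(a)] For every $V\in C^\infty(\T^d)$ there is $C$ such that, for all small $\epsilon$, $(E)_{\epsilon,j}$ has a classical solution satisfying \eqref{rate}.
\item[(b)] $g'(1)>0$, or $j$ is Diophantine.
\end{itemize}
Moreover, if $j$ is Diophantine, then for every integer $r\ge2$ there are $R=R(r,d,\tau)$, $\epsilon_0>0$ and $C$ such that, whenever $\epsilon\|V\|_{C^R}<\epsilon_0$, the classical solution exists and
\[
|\bar H_\epsilon-\bar H_0|+\|m_\epsilon-1\|_{C^r}+\|u_\epsilon\|_{C^r}\le C\epsilon\|V\|_{C^R}.
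\]
Here $\epsilon_0$ and $C$ depend only on $r$, $j$ and an upper bound for $\|g\|_{C^R([1/2,2])}$.
\end{theorem}

To measure the failure of \eqref{rate} without assuming that classical solutions exist, put $G(m)=\int_1^m(g-g(1))\ge0$ and
\[
\mathcal A_\epsilon(m,v)=\int_{\T^d}\frac m2|v-j|^2+G(m)-\epsilon V(m-1).
\]
A \emph{variational solution} is a minimizer of $\mathcal A_\epsilon$ among probability densities $m$ and fields $v\in L^2(m)$ with $\dv(mv)=0$ and $\int mv=j$. Classical solutions are variational (Lemma~\ref{test}). If $g(m)\to\infty$ as $m\to\infty$, variational solutions exist by the direct method in the variables $(m,mv)$.

Let $q\in\{1,3,5,\dots\}\cup\{\infty\}$ be the order of the zero of $g-g(1)$ at $1$, and set $1/\infty=0$.

\begin{theorem}\label{thm2}
Assume that $g'(1)=0$, that is, $q\ge3$. The following bounds hold for all variational solutions $(m_\epsilon,v_\epsilon)$.
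\begin{itemize}
\item[(a)] For every $j$ and $V$,
\[
\|m_\epsilon-1\|_{L^1}\le C\epsilon^{\frac1q},\qquad
\|v_\epsilon-j\|_{L^2(m_\epsilon)}\le C\epsilon^{\frac12+\frac1{2q}}.
\]
\item[(b)] If $j$ is resonant, there is a smooth $V$ such that $\|m_\epsilon-1\|_{L^1}\ge c_Q\,\epsilon^{1/Q}$ for every integer $3\le Q\le q$ and all small $\epsilon$, with $c_Q>0$.
\item[(c)] If $j$ is Liouville, there is a smooth $V$ such that for every $\theta>0$, along a sequence $\epsilon\to0$,
\[
\|m_\epsilon-1\|_{L^1}\ge \epsilon^{\frac1q+\theta},\qquad
\|v_\epsilon-j\|_{L^2(m_\epsilon)}\ge \epsilon^{\frac12+\frac1{2q}+\theta}.
\]
\end{itemize}
\end{theorem}

In Theorem~\ref{thm1} the smallness condition depends on $r$. In elliptic theory and in classical KAM theory, a single smallness condition gives $C^\infty$ solutions. Our last result shows that this is false here.

\begin{theorem}\label{thm3}
Let $d\ge2$, let $j$ be Diophantine and let $q=3$. Every neighbourhood of $0$ in $C^\infty(\T^d)$ contains a potential $V$ for which $(E)_{1,j}$ has a classical solution, but no solution with $u,m\in C^\infty$.
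\end{theorem}

This applies to $g(m)=(m-1)^3$ and $j=(1,\sqrt2)$. There is no vacuum in these examples: for any prescribed $r$, the density can be taken arbitrarily close to $1$ in $C^r$.

The Diophantine part of Theorem~\ref{thm1} uses Moser's iteration \cite{Mos66} in the configuration-space form of Salamon and Zehnder \cite{SZ89} and Levi and Moser \cite{LM01}, with double commutators as in Kohn and Nirenberg \cite{KN67}. The additional ingredient is a tame estimate which is uniform in the degenerate coefficient (Lemma~\ref{linear}).

The mechanism behind Theorem~\ref{thm3} is that of the worm domain. Christ \cite{Chr95,Chr99}, building on Barrett \cite{Bar92}, showed that a \emph{linear} operator degenerating along a segment can fail to be globally regular. Section~\ref{linirr} adapts his scheme, which plays an a priori estimate against a dilation argument. In our problem the degeneracy set $\{m=1\}$ depends on the unknown. The new step is to show that, within a suitable linear space of potentials, four scalar conditions force this set to contain a piece of an optimal trajectory. Baire's theorem then transfers the irregularity to the nonlinear system.

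\begin{Remark}
For $d=1$, $j$ is Diophantine exactly when $j\ne0$. Thus the case $j=0$ of \cite[Theorem 1]{CQTS18} needs the condition $g'(1)>0$, which its proof uses implicitly.
\end{Remark}

\begin{Remark}
We do not claim the upper bound of Theorem~\ref{thm2}(a) in $L^\infty$. The potentials in Theorem~\ref{thm3} need not be multiples of one fixed function, and we leave open whether that theorem holds for $q\ge5$.
\end{Remark}

The proofs are arranged according to the arithmetic of $j$. Section~\ref{nondio} proves Theorem~\ref{thm2}. Section~\ref{dio} treats Diophantine currents and completes the proof of Theorem~\ref{thm1}. Section~\ref{loss} proves Theorem~\ref{thm3}.

\section{Non-Diophantine mean field games}\label{nondio}
In this section $q\ge3$. The lower bounds come from modulations of the density in directions almost orthogonal to $j$, which cost very little kinetic energy. For $k\in\Z^d\setminus\{0\}$ put $\omega(k)=|j\cdot k|/|k|$.

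\begin{lemma}\label{test}
Classical solutions are variational, and Theorem~\ref{thm2}(a) holds. Moreover, for every integer $3\le Q\le q$ there is $C_Q>0$ such that every variational solution satisfies
\begin{equation}\label{lower}
\epsilon\int V(m_\epsilon-1)\ge\epsilon\delta|\hat V(k)|-\omega(k)^2\delta^2-C_Q\delta^{Q+1}
\end{equation}
for all $k\ne0$ and $0<\delta\le1/2$.
\end{lemma}

\begin{proof}
We may assume that $g(1)=0$.

(i). Let $(m,v)$ be classical and let $(m',v')$ be a competitor. We have
\[
\tfrac12|v'|^2\ge v'\cdot v-\tfrac12|v|^2,\qquad G(m')\ge G(m)+g(m)(m'-m),
\]
and $\int m'v'\cdot v=j\cdot p$. The Hamilton--Jacobi equation gives
\[
\int\frac{m'}2|v'|^2+G(m')-\epsilon Vm'\ge j\cdot p-\bar H+\int\big(G(m)-mg(m)\big),
\]
with equality for $(m',v')=(m,v)$. The left side differs from $\mathcal A_\epsilon(m',v')$ by a constant, so $(m,v)$ is a minimizer.

(ii). Let $\ell=\|m_\epsilon-1\|_{L^1}\le2$. Since $\mathcal A_\epsilon(1,j)=0$,
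\[
\frac12\int m_\epsilon|v_\epsilon-j|^2+\int G(m_\epsilon)\le\epsilon\|V\|_{L^\infty}\ell.
\]
This proves (a) for $q=\infty$. For $q<\infty$ we add Jensen's inequality:
\[
\int G(m_\epsilon)\ge\int G\big(1+(m_\epsilon-1)^+\big)\ge G(1+\ell/2)\ge c\,\ell^{q+1}.
\]

(iii). Let $m'=1+\delta\cos(2\pi k\cdot x+\theta_0)$, with the phase chosen so that $\int V(m'-1)=\delta|\hat V(k)|$. Define $v'$ by
\[
m'(v'-j)=-\frac{(j\cdot k)\,k}{|k|^2}\,(m'-1).
\]
This pair is a competitor. Its kinetic term is at most $\omega(k)^2\delta^2$, and $G(m')\le C_Q\delta^{Q+1}$. Now \eqref{lower} follows from
\[
\epsilon\int V(m_\epsilon-1)\ge-\mathcal A_\epsilon(m_\epsilon,v_\epsilon)\ge-\mathcal A_\epsilon(m',v').\qedhere
\]
\end{proof}

\subsection{$j$ resonant}
\begin{proof}[Proof of Theorem~\ref{thm2}(b)]
Take $k\neq 0$ with $j\cdot k=0$, $V=\cos(2\pi k\cdot x)$ and $\delta^Q=\epsilon/(4C_Q)$. Then \eqref{lower} gives $\|m_\epsilon-1\|_{L^1}\ge\delta/4$.
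\end{proof}

\subsection{$j$ Liouville}
\begin{proof}[Proof of Theorem~\ref{thm2}(c)]
Choose $k_n$ inductively, with $|k_n|\ge2$ strictly increasing, so that $\omega_n=\omega(k_n)>0$ decreases and
\[
\omega_n\le|k_n|^{-n^2},\qquad a_{n+1}\le a_n\omega_n/16,\qquad\text{where }a_n=\omega_n^{1/n}.
\]
Then $\sum a_n\le1$ and $\sum_{l>n}a_l\le a_n\omega_n/8$. Since $a_n\le|k_n|^{-n}$, the function $V=\sum a_n\cos(2\pi k_n\cdot x)$ is smooth.

Fix an integer $3\le Q\le q$ and put
\[
\delta_n=\omega_n^{2/(Q-1)}\ge\omega_n,\qquad \epsilon_n=4(1+C_Q)\,\delta_n^Q/a_n .
\]
We have $a_n=\delta_n^{o(1)}$, so $\epsilon_n=\delta_n^{Q+o(1)}\to0$. Let $(m,v)$ be a variational solution for $\epsilon=\epsilon_n$, with $n$ large. By \eqref{lower},
\[
\|m-1\|_{L^1}\ge\int V(m-1)\ge a_n\delta_n/4=\epsilon_n^{1/Q+o(1)}.
\]
The equation $\dv(m(v-j))=-j\cdot Dm$ gives $\omega_l|\hat m(k_l)|\le\|v-j\|_{L^2(m)}$. Using this for $l\le n$, and $|\hat m(k_l)|\le1$ for $l>n$, we get
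\[
a_n\delta_n/4\le\sum_l a_l|\hat m(k_l)|\le\omega_n^{-1}\|v-j\|_{L^2(m)}+a_n\delta_n/8 .
\]
Hence $\|v-j\|_{L^2(m)}\ge a_n\delta_n\omega_n/8=\epsilon_n^{1/2+1/(2Q)+o(1)}$. Take $Q=q$ if $q$ is finite, and $Q>1/\theta$ otherwise.
\end{proof}

\section{Diophantine mean field games}\label{dio}
Let $j$ be Diophantine and put $X=j\cdot D$. We write $\la k\ra=1+|k|$, denote by $\Lambda$ the Fourier multiplier $\la k\ra$, and set
\[
\|\phi\|_s=\|\Lambda^s\phi\|_{L^2},\qquad
|\phi|_s=\sum_{k\ne0}\la k\ra^s|\hat\phi(k)|\le C\|\phi\|_{s+d}.
\]
If $\phi$ has mean zero, then $\|\phi\|_{s-\tau}\le C\|X\phi\|_s$.

\subsection{The linear estimate}
For $\eta:\T^d\to\R^d$ let
\begin{equation}\label{L}
L\eta=-X(AX\eta)-D(a\dv\eta),
\end{equation}
where $A(x)\ge\frac12 \mathrm{Id}$ is a symmetric matrix and $a(x)\ge0$.

\begin{lemma}\label{linear}
For every integer $S\ge\tau+2$ there are $\kappa,C>0$, depending only on $S$ and $j$, with the following property. Suppose that $|A|_2+|a|_{2\tau+d+5}\le\kappa$, that $\int f=0$, and that the right side of \eqref{tame} is finite for $s=S$. Then $L\eta=f$ has an $H^1$ solution, unique up to a constant, and
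\begin{equation}\label{tame}
\|X\eta\|_s\le C\Big(\|f\|_{s+\tau}+\big(|A|_s+|a|_{s+2\tau+2}\big)\|f\|_\tau\Big),\qquad s=0,\dots,S.
\end{equation}
\end{lemma}

\begin{proof}
The quadratic form of $L$ vanishes only on constants. This gives uniqueness. It also shows that the Galerkin problems on trigonometric polynomials of mean zero are solvable, and it suffices to prove \eqref{tame} for their solutions. Put
\[
\rho=\dv\eta,\qquad \mathcal E_s=\|X\eta\|_s^2+\int a(\Lambda^s\rho)^2,\qquad \bar a=\int a,
\]
and take $\kappa\le1$. Testing with $\eta$ gives $\mathcal E_0\le C\|f\|_\tau^2$. From now on $s\ge1$.

\textbf{Step 1.} We show that $a$ may be replaced by its mean at the cost of one derivative. Since $a\ge0$, we have $|\hat a(k)|\le\bar a$. By Cauchy--Schwarz,
\begin{equation}\label{sqrt}
|a|_{\tau+2}\le\bar a^{1/2}\sum_{k\ne0}\la k\ra^{\tau+2}|\hat a(k)|^{1/2}\le C\sqrt{\kappa\bar a}.
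\end{equation}
The Diophantine condition gives
\begin{equation}\label{insert}
1\le\gamma^{-1}|k-l|^\tau\big(|j\cdot k|+|j\cdot l|\big),\qquad k\ne l.
\end{equation}
Insert \eqref{insert} in the off-diagonal terms of the Fourier expansion of $\int a\phi^2$. With Young's inequality and \eqref{sqrt}, this yields
\[
\int a\phi^2\ge\bar a\|\phi\|_0^2-C|a|_\tau\|\phi\|_0\|X\phi\|_0
\ge\frac{\bar a}2\|\phi\|_0^2-C\|X\phi\|_0^2 .
\]
For $\phi=\Lambda^{s-1}\rho$ we obtain
\begin{equation}\label{obs}
\bar a\|\rho\|_{s-1}^2\le C(\mathcal E_{s-1}+\mathcal E_s).
\end{equation}

\textbf{Step 2.} For a real symmetric coefficient $b$, let
\[
\mathcal C(b,\phi)=\la b\phi,\Lambda^{2s}\phi\ra-\la b\Lambda^s\phi,\Lambda^s\phi\ra
=\tfrac12\la[\Lambda^s,[\Lambda^s,b]]\phi,\phi\ra .
\]
Then
\[
|\mathcal C(b,\phi)|\le\sum_{|k|>|l|}\big(\la k\ra^s-\la l\ra^s\big)^2|\hat b(k-l)|\,|\hat\phi(k)|\,|\hat\phi(l)|.
\]
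For $|k|>|l|$ and $\theta\ge0$,
\[
\big(\la k\ra^s-\la l\ra^s\big)^2\le C\la k-l\ra^2\la k\ra^{s-1}\la l\ra^{s-1}
+C\la k-l\ra^{s+2\theta}\la k\ra^{s-\theta}\la l\ra^{-\theta}.
\]
Indeed, the first term suffices if $\la l\ra\ge\la k\ra/2$. Otherwise $\la k\ra\le2\la k-l\ra$, and the second term suffices.

For $b=A$ take $\theta=0$. For $b=a$ take $\theta=\tau+1$, and insert \eqref{insert} in the first term. Since $\|\rho\|_{t-\tau-1}\le C\|X\eta\|_t$ for all $t$, we find
\begin{align*}
|\mathcal C(A,X\eta)|&\le C\kappa\,\mathcal E_{s-1}+C|A|_s(\mathcal E_s\mathcal E_0)^{1/2},\\
|\mathcal C(a,\rho)|&\le C|a|_{\tau+2}\|\rho\|_{s-1}\|X\rho\|_{s-1}+C|a|_{s+2\tau+2}(\mathcal E_s\mathcal E_0)^{1/2}.
\end{align*}
By \eqref{sqrt} and \eqref{obs}, the first term on the last line is at most $C\sqrt\kappa\,(\mathcal E_{s-1}+\mathcal E_s)$.

\textbf{Step 3.} Testing the equation with $\Lambda^{2s}\eta$ now gives
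\[
\mathcal E_s\le C\sqrt\kappa\,(\mathcal E_{s-1}+\mathcal E_s)
+C\mathcal E_s^{1/2}\Big(\|f\|_{s+\tau}+\big(|A|_s+|a|_{s+2\tau+2}\big)\mathcal E_0^{1/2}\Big).
\]
For small $\kappa$, \eqref{tame} follows by induction on $s$.
\end{proof}

\subsection{The nonlinear system}
We absorb $\epsilon$ into $V$ and look for a diffeomorphism $K=\mathrm{id}+\xi$ of $\T^d$ that carries the constant field $j$ to $v$. Put $M=DK$, $\mu=1/\det M$ and
\[
E(\xi)=-M^TX^2\xi+D\big(g(\mu)-V\circ K\big).
\]
Integration by parts shows that $\int E(\xi)=0$. Let $L$ be the operator \eqref{L} with $A=M^TM$ and $a=\mu g'(\mu)$, and let $\Omega=M^TXM-(XM)^TM$.

\begin{lemma}\label{algebra}
Let $\xi\in H^{\tau+d+4}$ be small in $C^1$.
\begin{itemize}
\item[(i)] We have $\|\Omega\|_0\le C\|E(\xi)\|_{\tau+1}$ and
\begin{equation}\label{identity}
E'(\xi)[M\eta]=L\eta+(\eta\cdot D)E(\xi)+(D\eta)^TE(\xi)-\Omega X\eta .
\end{equation}
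\item[(ii)] If $E(\xi)=0$, then $v=(XK)\circ K^{-1}$ and $m=\mu\circ K^{-1}$ define a classical solution of $(E)_{1,j}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i). The entries $\Omega_{ik}=\partial_k(\partial_iK\cdot XK)-\partial_i(\partial_kK\cdot XK)$ have mean zero, and $X\Omega_{ik}=\partial_iE_k-\partial_kE_i$. This gives the bound.

Write $W_i=\partial_iK\cdot X^2K$ and $\Phi=g(\mu)-V\circ K$. Under the variation $\delta K=(\eta\cdot D)K$ we have $\delta\mu=\eta\cdot D\mu-\mu\dv\eta$, and therefore
\begin{align*}
\delta\Phi&=\eta\cdot D\Phi-a\dv\eta,\\
\delta W&=(\eta\cdot D)W+(D\eta)^TW+AX^2\eta+2M^T(XM)X\eta .
\end{align*}
Since $2M^TXM=XA+\Omega$ and $E=D\Phi-W$, we obtain \eqref{identity}.

(ii). We have $0=\Omega=M^T\big((Dv-Dv^T)\circ K\big)M$, so $v=p+Du$. Also $(Dv\,v)\circ K=X^2K$, so $E=0$ says that $\frac12|v|^2+V-g(m)$ is constant. A change of variables gives $\int m=1$, $\int mv=j$, and $\int mv\cdot D\phi=\int X(\phi\circ K)=0$ for all test functions $\phi$.
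\end{proof}

\begin{prop}\label{kam}
Let $\sigma\ge3\tau+2d+6$ be an integer and $R=21\sigma$. There are $\epsilon_0,C>0$, depending only on $\sigma$, $j$ and a bound for $\|g\|_{C^R([1/2,2])}$, such that for every smooth $V$ with $\|V\|_{C^R}<\epsilon_0$, the equation $E(\xi)=0$ has a solution with $\|\xi\|_\sigma\le C\|V\|_{C^R}$.
\end{prop}

\begin{proof}
Write $\epsilon=\|V\|_{C^R}\le1$.

\textbf{Step 1.} Let $\xi$ be smooth and lie in a fixed small ball of $H^\sigma$. Moser's product and composition inequalities give
\[
\|E(\xi)\|_s\le C(\epsilon+\|\xi\|_{s+2}),\qquad |A|_s+|a|_s\le C\|\xi\|_{s+d+1},
\]
as long as the indices on the right are at most $R$. So Lemma~\ref{linear} applies with $S=R$. Let $\eta$ be the solution of $L\eta=-E(\xi)$ with mean zero, and put $w=M\eta$. By \eqref{tame},
\[
\|\eta\|_s\le C\|X\eta\|_{s+\tau}\le C(\epsilon+\|\xi\|_{s+3\tau+d+3}),\qquad 0\le s\le20\sigma .
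\]
In particular $\|\eta\|_{L^\infty}\le C$. The product inequality and \eqref{tame} give
\begin{equation}\label{nm1}
\|E(\xi)\|_{20\sigma}+\|w\|_{20\sigma}\le C(\epsilon+\|\xi\|_{21\sigma}),\qquad \|w\|_0\le C\|E(\xi)\|_\sigma .
\end{equation}
If $\xi+z$ lies in the same ball, Taylor's formula and Lemma~\ref{algebra}(i) give
\begin{equation}\label{nm2}
\|E(\xi+z)\|_0\le C\big(\|E(\xi)\|_\sigma\|w\|_\sigma+\|z-w\|_\sigma+\|z\|_\sigma^2\big).
\end{equation}

\textbf{Step 2.} Let $T_0$ be large, $T_{n+1}=T_n^{3/2}$ and $\epsilon'=T_0^8\epsilon\le1$. Put $\xi_0=0$ and $\xi_{n+1}=\xi_n+z_n$, where $z_n$ is the Fourier truncation to $\la k\ra^\sigma\le T_n$ of the correction $w_n$ from Step 1. We claim that
\begin{equation}\label{ind}
\|E(\xi_n)\|_0\le\epsilon'T_n^{-7},\qquad \epsilon+\|\xi_n\|_{21\sigma}\le\epsilon'T_n^3 .
\end{equation}
This holds for $n=0$. If it holds for $n$, then \eqref{nm1} and interpolation between $H^0$ and $H^{20\sigma}$ give successively
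\[
\|E(\xi_n)\|_\sigma\le C\epsilon'T_n^{-13/2},\qquad \|z_n\|_\sigma\le\|w_n\|_\sigma\le C\epsilon'T_n^{-6}.
\]
Moreover $\|z_n\|_{21\sigma}\le C\epsilon'T_n^4$ and $\|z_n-w_n\|_\sigma\le C\epsilon'T_n^{-16}$. Summing the bounds on $z_0,\dots,z_n$ gives $\|\xi_{n+1}\|_\sigma\le C\epsilon'$, so the iterates stay in the ball when $\epsilon_0$ is small. By \eqref{nm2}, $\|E(\xi_{n+1})\|_0\le C\epsilon'T_n^{-12}$.

Since $4<9/2$ and $12>21/2$, \eqref{ind} holds for $n+1$ if $T_0$ is large, independently of $\epsilon$ and $n$. Thus $\xi_n$ converges in $H^\sigma$ to the required solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
If (b) fails, then (a) fails by Lemma~\ref{test} and Theorem~\ref{thm2}(b),(c). If $j$ is Diophantine, then (a) and the $C^r$ estimate follow from Lemma~\ref{algebra}(ii) and Proposition~\ref{kam}, with $\sigma\ge r+d+1$.

Finally, let $g'(1)>0$ and let $j$ be arbitrary. Put $m=g^{-1}(\frac12|v|^2+\epsilon V-\bar H)$, and consider the smooth map
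\[
(u,p,\bar H,\epsilon)\mapsto\Big(\dv(mv),\ \int m-1,\ \int mv-j\Big).
\]
Here $u\in C^{2,1/2}$, $u(0)=0$, and the first component lies in the mean-zero subspace of $C^{0,1/2}$. At the trivial solution, the derivative in $(u,p,\bar H)$ is
\[
(\dot u,\dot p,\dot H)\mapsto\Big(\Delta\dot u+\frac{(j\cdot D)^2\dot u}{g'(1)},\ \ell,\ \dot p+\ell j\Big),\qquad \ell=\frac{j\cdot\dot p-\dot H}{g'(1)}.
\]
This is an isomorphism by Schauder theory, and the implicit function theorem gives (a).
\end{proof}

\section{The loss of smoothness with vanishing potential}\label{loss}
In this section $j$ is Diophantine, $q=3$ and $\epsilon=1$. Until the last paragraph, $d=2$. Apply Proposition~\ref{kam} with $\sigma=6\tau+16$, and let
\[
\mathcal B=\{V\in C^\infty(\T^2):\|V\|_{C^R}<\epsilon_0\}.
\]
We shall decrease $\epsilon_0$ finitely many times. For $V\in\mathcal B$, let $Z(V)=(v,m)$ be the classical solution. The linearized system at $Z(V)$, for a variation $F$ of the potential, is
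\begin{equation}\label{linsys}
\begin{gathered}
v\cdot\dot v+F=g'(m)\dot m+\dot H,\qquad \operatorname{curl}\dot v=0,\qquad \dv(m\dot v+\dot mv)=0,\\
\textstyle\int\dot m=0,\qquad\int(m\dot v+\dot mv)=0,
\end{gathered}
\end{equation}
where $\dot H\in\R$. Since $\int\dot v\cdot(m\dot v+\dot mv)=0$, its solutions satisfy
\begin{equation}\label{energy}
\int m|\dot v|^2+g'(m)\dot m^2=\int F\dot m .
\end{equation}

\subsection{Potentials with a degenerate trajectory}
\begin{lemma}\label{diff}
There are linear maps $Z'(V)$, uniformly bounded from the $C^R$ norm to $C^4$, such that
\begin{equation}\label{taylor}
\|Z(V+F)-Z(V)-Z'(V)F\|_{C^4}\le C\|F\|_{C^R}^2\qquad (V,\,V+F\in\mathcal B).
\end{equation}
They depend continuously on $V$ in the $C^R$ norm, and $(\dot v,\dot m)=Z'(V)F$ solves \eqref{linsys}.
\end{lemma}

\begin{proof}
Let $\xi(V)$ be given by Proposition~\ref{kam}. After composing $K$ on the right with a small translation, we may assume that $\xi(V)$ vanishes at $0$. Put $\xi=\xi(V)$, $z=\xi(V+F)-\xi$ and $\ell=2\tau+2$.

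Since $E(\xi)=0$, \eqref{identity} reads $E'(\xi)[M\eta]=L\eta$. Let $\dot\xi$ solve $E'(\xi)\dot\xi=D(F\circ K)$ with $\dot\xi(0)=0$. For $s\in\{10,10+\ell\}$, Lemma~\ref{linear} and Taylor's formula in $H^{s+2\tau}$ give
\[
\|\dot\xi\|_s\le C\|F\|_{C^R},\qquad
\|z-\dot\xi\|_s\le C\big(\|z\|_{s+\ell}^2+\|F\|_{C^R}\|z\|_{s+\ell}\big).
\]
For $s=10+\ell$ we have $\|z\|_{s+\ell}^2\le\|z\|_s\|z\|_\sigma\le C\epsilon_0\|z\|_s$, so $\|z\|_{10+\ell}\le C\|F\|_{C^R}$. The case $s=10$ then gives $\|z-\dot\xi\|_{C^8}\le C\|F\|_{C^R}^2$.

The map $\xi\mapsto(XK,\mu)\circ K^{-1}$, from a small ball of $C^8$ to $C^4$, has two bounded derivatives. This proves \eqref{taylor}. Three applications of \eqref{taylor} show that $(Z'(V+F_1)-Z'(V))F$ is $O(\|F\|_{C^R}^2+\|F_1\|_{C^R}^2)$, and taking $\|F\|_{C^R}=\|F_1\|_{C^R}$ gives the continuity. Differentiating $(E)_{1,j}$ gives \eqref{linsys}.
\end{proof}

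On the disc $|x|<1/2$ we use rotated coordinates in which $j=(|j|,0)$. Define
\begin{align*}
\Sigma&=[-\tfrac1{10},\tfrac1{10}]\times\{0\},\\
\mathcal V&=\{V\in C^\infty(\T^2):DV=0\text{ and }D^2V=0\text{ on }\Sigma\},\\
\Theta(V)&=\big(v(0)-j,\ m(0)-1,\ \dv v(0)\big)\in\R^4,\\
\mathcal M&=\{V\in\mathcal V\cap\mathcal B:\Theta(V)=0\}.
\end{align*}
Let $x(r)$ solve $x'=v(x)$, $x(0)=0$, and let $\Gamma(V)=\{x(r):|rj|\le1/5\}$. Let $\mathcal U$ be the set of $V\in\mathcal M$ such that $Dm\ne0$ on $\Gamma(V)$ and $m\ne1$ at both ends of $\Gamma(V)$. It is relatively open in $\mathcal M$.

\begin{lemma}\label{segment}
\begin{itemize}
\item[(i)] If $V\in\mathcal M$, then $\Sigma\subset\Gamma(V)$ and $m=1$ on $\Sigma$.
\item[(ii)] If $V\in\mathcal M$, $F\in\mathcal V$ and $\Theta'(V)F=0$, then $\mathcal M$ contains a curve $V_h=V+hF+O(h^2)$, whose remainder lies in a fixed four-dimensional space.
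\item[(iii)] $\mathcal U$ is not empty.
\end{itemize}
\end{lemma}

\begin{proof}
(i). Along $x(r)$, the symmetric matrix $S=Dv$ and the density satisfy
\[
x''=D\big(g(m)-V\big),\qquad S'+S^2=D^2\big(g(m)-V\big),\qquad m'=-m\operatorname{tr}S .
\]
Since $g'(1)=g''(1)=0$, we have $|D(g(m))|+|D^2(g(m))|\le C|m-1|$. For $rj\in\Sigma$ we also have $|DV|+|D^2V|\le C|x(r)-rj|$ at $x(r)$.

At $r=0$ we have $Sj=D(g(m)-V)=0$ and $\operatorname{tr}S=0$, so $S=0$. Gronwall's lemma now shows that $|x-rj|+|x'-j|+|S|+|m-1|$ vanishes as long as $rj\in\Sigma$.

(ii). At $V=0$, the solution of \eqref{linsys} is unique. Indeed, if $F=0$, then $\dot v=0$ by \eqref{energy}, so $X\dot m=0$ and $\dot m=0$. By substitution, for every $\chi\in C^\infty(\T^2)$,
\begin{equation}\label{explicit}
Z'(0)[X^2\chi]=(-DX\chi,\ \Delta\chi).
\end{equation}
Take $\chi$ equal to $x_1^2$, $x_1x_2$, $x_2^2$ or $x_1x_2^2$ near $\Sigma$. The four functions $X^2\chi$ are constant near $\Sigma$, so they span a subspace $\mathcal F\subset\mathcal V$. Their images under $\Theta'(0)$ are
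\[
(-2|j|,0,2,0),\quad(0,-|j|,0,0),\quad(0,0,2,0),\quad(0,0,0,-2|j|).
\]
Hence $\Theta'(V):\mathcal F\to\R^4$ is invertible for all $V\in\mathcal B$, if $\epsilon_0$ is small. The implicit function theorem gives $F_h=O(h)$ in $\mathcal F$ with $\Theta(V+hF+F_h)=0$. By \eqref{taylor}, $F_h=O(h^2)$.

(iii). Take $\chi=x_2^3+\beta(x_1)x_2^2$ for $|x|\le1/3$, where $\beta$ is smooth, $\beta=0$ on $[-\frac1{10},\frac1{10}]$ and $\beta(\pm\frac15)=1$. Then $F=X^2\chi\in\mathcal V$ and $\Theta'(0)F=0$. For the curve $V_h$ through $0$ given by (ii), \eqref{explicit} shows that $x(r)=rj+O(h)$ and
\[
m=1+h\big(6x_2+2\beta+\beta''x_2^2\big)+O(h^2)\quad\text{in }C^1(\{|x|\le1/3\}).
\]
So $\partial_2m=6h+O(h^2)$ on $\Gamma(V_h)$, and $m=1+2h+O(h^2)$ at its ends. Thus $V_h\in\mathcal U$ for small $h\ne0$.
\end{proof}

\subsection{Irregularity of the linearized system}\label{linirr}
In this subsection we fix $V\in\mathcal U$ and assume that $Z(V)=(v,m)$ is smooth.

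On $|x|<1/3$, define smooth coordinates $(t,y)$, vanishing at the origin, by $Dt=v$ and $Dy=mv^\perp$, where $v^\perp=(-v_2,v_1)$. They form a chart because $(v,m)$ is uniformly close to $(j,1)$. We have $\Gamma(V)\subset\{y=0\}$.

For a solution of \eqref{linsys}, write locally $\dot v=D\varphi$ and $(m\dot v+\dot mv)^\perp=D\psi$. Comparing components gives
\begin{equation}\label{CR}
\psi_t=-m^2\varphi_y,\qquad \psi_y=\varphi_t+\dot m/m,\qquad |v|^2\varphi_t+F=g'(m)\dot m+\dot H .
\end{equation}
Eliminating $\dot m$ and $\varphi$, we obtain
\begin{equation}\label{P}
P\psi:=-(b\psi_t)_t-(a\psi_y)_y=-\big(c(F-\dot H)\big)_y,
\end{equation}
where, from now on,
\[
b=m^{-2},\qquad c=\big(|v|^2+mg'(m)\big)^{-1},\qquad a=c\,mg'(m).
\]
Since $q=3$, we can write $a=n^2$, where $n$ is $m-1$ times a smooth positive function.

Let $I$ be the component of $\{t:m(t,0)=1\}$ containing $0$. By Lemma~\ref{segment}(i) and the definition of $\mathcal U$, it is a compact interval, $\Sigma\subset I\times\{0\}\subset\Gamma(V)$, and $n_y\neq0$ on $I\times\{0\}$. For $t\in I$,
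\begin{equation}\label{jets}
b=1+O(y),\qquad a=\alpha(t)y^2+O(y^3),\qquad 0<\alpha\le C\epsilon_0^2 .
\end{equation}
Let $e_1,e_2,\dots$ be the orthonormal basis of $L^2(I,\alpha\,dt)$ given by
\[
-e_i''=\big(\nu_i^2-\tfrac14\big)\alpha e_i,\qquad e_i|_{\partial I}=0,\qquad \tfrac12<\nu_1<\nu_2<\cdots.
\]
By the min-max principle, $\nu_i^2\ge\pi^2i^2/(|I|^2\max\alpha)\ge4i^2$ for small $\epsilon_0$. So we can fix an \emph{integer} $s>\nu_5$ different from all the $\nu_i$.

Below, $\|\cdot\|$ is the $L^2(dt\,dy)$ norm. We consider rectangles $\Pi=(t_-,t_+)\times(-y_0,y_0)$ containing $I\times\{0\}$, with $y_0\le\delta$ and $\operatorname{dist}(t_\pm,I)\le\delta$.

\begin{lemma}\label{apriori}
If $\delta$ is small, then for all $\psi\in C_c^\infty(\Pi)$,
\[
\|\partial_y^s\psi_t\|\le C\big(\|\partial_y^sP\psi\|+\|\psi_t\|\big).
\]
\end{lemma}

\begin{proof}
The constants below do not depend on $\delta$. The function $U=\partial_y^s\psi$ satisfies
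\begin{equation}\label{Q}
-(bU_t)_t-(aU_y)_y-sa_yU_y-\tfrac{s(s+1)}2a_{yy}U=f_0+\partial_tf_1,
\end{equation}
where, by the Leibniz rule and Poincar\'e's inequality,
\[
J:=\|f_0\|+\|f_1\|\le\|\partial_y^sP\psi\|+C\|\partial_y^{s-1}\psi_t\|.
\]
Put $N=\|U_t\|+\|nU_y\|$. It suffices to prove $N\le CJ$, since $\|\partial_y^{s-1}\psi_t\|$ is then absorbed by interpolation in $y$.

\textbf{Step 1.} Test \eqref{Q} with $U$. Since $|a_y|\le C|n|$ and $\|U\|\le C\|U_t\|$,
\begin{equation}\label{garding}
N\le C(J+\|U\|).
\end{equation}
Since $U$ vanishes at $t=t_\pm$,
\begin{equation}\label{ends}
\|U\|_{L^2(\{t\notin I\})}\le\delta N,\qquad
\|U(t,\cdot)\|_{L^2(\R)}\le\sqrt\delta\,N\quad(t\in\partial I).
\end{equation}

\textbf{Step 2.} We estimate $N_0=\|U\|_{L^2(I\times\R)}$ by duality. The dilation generator $T=y\partial_y+\frac12$ is skew-adjoint on $L^2(\R)$, and
\[
(s+T)^2-\tfrac14=\partial_yy^2\partial_y+2sy\partial_y+s(s+1).
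\]
By the choice of $s$, we have $|\nu_i^2-(s-z)^2|\ge C^{-1}(\nu_i^2+|z|^2)$ for all $i$ and all purely imaginary $z$. Expand $U/\alpha=\sum e_i(t)U_i(y)$ on $I\times\R$, and put
\[
w=\sum_i e_i\,\big(\nu_i^2-(s-T)^2\big)^{-1}U_i .
\]
Then $w=0$ on $\partial I\times\R$ and
\[
-w_{tt}-\alpha\big((s-T)^2-\tfrac14\big)w=U .
\]
By the spectral theorem, the $L^2$ norms of $w$, $w_t$, $w_{tt}$, $Tw$ and $T^2w$ are at most $CN_0$. Hence so are the $L^2(\R)$ norms of the traces of $w_t$ on $\partial I$. Multiply by $U$, integrate by parts and use \eqref{ends}:
\[
N_0^2\le\int_{I\times\R}\Big(U_tw_t+\alpha\big(y^2U_yw_y-2syU_yw-s(s+1)Uw\big)\Big)+C\sqrt\delta\,NN_0 .
\]
On the support of $U$ in $I\times\R$ we have $|y|\le\delta$ and $|y|\le C|n|$. By \eqref{jets}, the integral therefore differs by at most $C\delta NN_0$ from
\[
\int_{I\times\R}\Big(bU_tw_t+aU_yw_y-sa_yU_yw-\tfrac{s(s+1)}2a_{yy}Uw\Big)=\int_{I\times\R}(f_0w-f_1w_t).
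\]
Thus $N_0\le C(J+\sqrt\delta\,N)$. Together with \eqref{garding} and \eqref{ends}, this gives $N\le CJ$ for small $\delta$.
\end{proof}

\begin{prop}\label{irregular}
Let $V\in\mathcal U$ and suppose that $Z(V)$ is smooth. Then $\mathcal V$ has a five-dimensional subspace in which $Z'(V)F$ is smooth only for $F=0$.
\end{prop}

\begin{proof}
\textbf{Step 1.} We choose $\Pi$ as in Lemma~\ref{apriori}, with $n_y\ne0$ near $\overline\Pi$ and $(n,n_t)\ne(0,0)$ on $\partial\Pi$. Since $I$ is a component, we can take $t_\pm$ with $n(t_\pm,0)\ne0$. For small $y_0$, $n\neq0$ on the sides $t=t_\pm$. By Sard's theorem we can take $\pm y_0$ to be regular values of $y$ on the smooth curve $\{n=0\}$. Then $n_t\ne0$ at the zeros of $n$ on the other two sides.

Let $W$ be an open neighbourhood of $\partial\Pi$ on which $(n,n_t)\ne(0,0)$, with $\overline W$ disjoint from $I\times\{0\}$. Put $O=W\cap\Pi$. We have $P=Y_1^*Y_1+Y_2^*Y_2$, where $Y_1=\sqrt b\,\partial_t$ and $Y_2=n\partial_y$, and the fields $Y_1$, $Y_2$, $[Y_1,Y_2]$ span $\R^2$ on $O$. H\"ormander's theorem \cite{Hor67} gives, for $O'\Subset O$ and smooth $\psi$,
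\begin{equation}\label{hor}
\|\psi\|_{H^{s+1}(O')}\le C\big(\|P\psi\|_{H^{s+1}(O)}+\|\psi\|_{L^2(O)}\big).
\end{equation}
Fix $\zeta\in C_c^\infty(\Pi)$ equal to $1$ near $\Pi\setminus W$, so that $\operatorname{supp}D\zeta\Subset O$.

\textbf{Step 2.} Choose $f_1,\dots,f_5\in C_c^\infty(\operatorname{int}I)$ with $\int f_ie_k\,dt=\delta_{ik}$ for $i,k\le5$. Choose a nonzero $\vartheta\in C_c^\infty(1,2)$ with $\vartheta\ge0$. For large $\lambda$, the functions
\[
F=\frac{f(t)\,\vartheta(\lambda y)}{\lambda\,c(t,y)},\qquad f\in\operatorname{span}(f_1,\dots,f_5),
\]
extended by zero, vanish near $\Sigma$ and on $W$. They form a five-dimensional subspace of $\mathcal V$.

Suppose that the proposition is false. Then for each large $\lambda$ there is such an $F$, with $f=f^\lambda$ of norm one, for which $(\dot v,\dot m)=Z'(V)F$ is smooth. From now on the constants do not depend on $\lambda$.

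The support of $F$ has area $O(\lambda^{-1})$, and on it $F^2\le Cg'(m)$ by \eqref{jets}. So \eqref{energy} and Cauchy--Schwarz give
\[
\int m|\dot v|^2+g'(m)\dot m^2\le C\lambda^{-1}.
\]
Integrating the first equation of \eqref{linsys}, and using \eqref{CR}, we get
\[
|\dot H|+\|\psi_t\|_{L^2(\Pi)}+\|n\psi_y\|_{L^2(\Pi)}\le C\lambda^{-1/2}.
\]
Normalize $\psi$ to have mean zero on a fixed thin rectangle along the side $t=t_-$, where $|n|$ is bounded below. Poincar\'e's inequality there, followed by integration in $t$, gives $\|\psi\|_{L^2(\Pi)}\le C\lambda^{-1/2}$.

By \eqref{P},
\begin{equation}\label{Peq}
P\psi=-f^\lambda(t)\,\vartheta'(\lambda y)+\dot Hc_y .
\end{equation}
The first term vanishes on $O$, so \eqref{hor} gives $\|\partial_y^s[P,\zeta]\psi\|\le C\lambda^{-1/2}$. Hence $\|\partial_y^sP(\zeta\psi)\|\le C\lambda^{s-1/2}$. As $\zeta\psi$ is smooth, Lemma~\ref{apriori} yields
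\[
\|\partial_y^s(\zeta\psi)_t\|\le C\lambda^{s-1/2}.
\]

\textbf{Step 3.} The functions $\Psi_\lambda(t,y)=(\zeta\psi)(t,y/\lambda)$ are therefore bounded in $H_0^1((t_-,t_+);H^s(\R))$. Along a sequence $\lambda\to\infty$ they converge weakly to some $\Psi$, and $f^\lambda\to f\ne0$.

We have $\|n(t,y/\lambda)\,\partial_y\Psi_\lambda\|\le C/\lambda$, so $n(t,0)\Psi_y=0$. Thus $\Psi(t,\cdot)=0$ wherever $n(t,0)\ne0$. Such $t$ accumulate at both ends of $I$, and $\Psi$ is continuous in $t$. Hence $\Psi=0$ on $\partial I\times\R$. By \eqref{jets} and \eqref{Peq},
\[
-\Psi_{tt}-\alpha(t)(y^2\Psi_y)_y=-f(t)\,\vartheta'(y)\qquad\text{in }(\operatorname{int}I)\times\R .
\]
Choose $i\le5$ with $\gamma_i=\int fe_i\,dt\ne0$. The function $Y=\int_I\Psi e_i\alpha\,dt$ belongs to $H^s(\R)$ and solves
\begin{equation}\label{euler}
\big(\nu_i^2-\tfrac14\big)Y-(y^2Y')'=-\gamma_i\vartheta' .
\end{equation}
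The homogeneous solutions on each half-line are spanned by $|y|^{-1/2\pm\nu_i}$. Since $Y\in L^2$, it vanishes for $y<0$, is a multiple of $y^{\nu_i-1/2}$ on $(0,1)$, and is a multiple of $y^{-\nu_i-1/2}$ on $(2,\infty)$. An $H^s$ function that vanishes for $y<0$ is $O(y^{s-1/2})$ at $0$. As $s>\nu_i$, we conclude that $Y=0$ on $(0,1)$.

Multiply \eqref{euler} by $y^{-\nu_i-1/2}$ and integrate over $(\frac12,3)$. The left side reduces to Wronskians at the two ends, and both vanish. Therefore
\[
0=\int\vartheta'(y)\,y^{-\nu_i-1/2}\,dy=\big(\nu_i+\tfrac12\big)\int\vartheta(y)\,y^{-\nu_i-3/2}\,dy>0,
\]
a contradiction.
\end{proof}

\subsection{Return to the nonlinear system}
\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $d=2$, and suppose that $Z(V)$ is smooth for every $V$ in an open $C^\infty$ neighbourhood $\mathcal N\subset\mathcal B$ of $0$. The curve in the proof of Lemma~\ref{segment}(iii) tends to $0$ in $C^\infty$, so $\mathcal U\cap\mathcal N$ is not empty. This set is locally closed in the Fr\'echet space $\mathcal V$, hence a Baire space.

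For each integer $k$, the sets $\{V\in\mathcal U\cap\mathcal N:\|Z(V)\|_k\le l\}$, $l\in\mathbb N$, are relatively closed and cover $\mathcal U\cap\mathcal N$. The union of their interiors is therefore open and dense. Intersecting over $k$, we find $V_*\in\mathcal U\cap\mathcal N$ such that, for every $k$, $\|Z\|_k$ is bounded on a neighbourhood of $V_*$ in $\mathcal M$.

Take the five-dimensional space given by Proposition~\ref{irregular} at $V_*$. Since $\Theta$ has four components, this space contains some $F\ne0$ with $\Theta'(V_*)F=0$. Let $V_h$ be the curve from Lemma~\ref{segment}(ii), and put $\dot Z=Z'(V_*)F$. For every $k$ and all small $h>0$, \eqref{taylor} and the choice of $V_*$ give
\[
\Big\|\dot Z-\frac{Z(V_h)-Z(V_*)}h\Big\|_0\le Ch,\qquad
\Big\|\frac{Z(V_h)-Z(V_*)}h\Big\|_k\le\frac{C_k}h .
\]
So the Fourier coefficient of $\dot Z$ at $l\in\Z^2$ is bounded by $Ch+C_kh^{-1}\la l\ra^{-k}$. Taking $h=\la l\ra^{-k/2}$ for large $|l|$ shows that these coefficients decay faster than every power. Hence $\dot Z$ is smooth, which contradicts Proposition~\ref{irregular}.

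Thus there are arbitrarily small smooth $V$ for which $Z(V)$ is not smooth. By uniqueness, no smooth solution exists for these $V$.

If $d\ge3$, then $(j_1,j_2)$ is Diophantine in $\R^2$. Take $V=V(x_1,x_2)$ as above. Its classical solution extends to $\T^d$ as a function of $(x_1,x_2)$, with $p_i=j_i$ for $i\ge3$ and with $\bar H$ increased by $\frac12\sum_{i\ge3}j_i^2$. This extension is the unique classical solution, and it is not smooth.
\end{proof}

\end{document}
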